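\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathtt i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title[Cutoff for block-wise Brownian motions]{On the cutoff profile of degenerate block-wise Brownian motions on the special unitary group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
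Fix Hermitian $n\times n$ matrices $a_1,\ldots,a_d$ which generate the algebra $M_n(\CC)$. We consider the diffusion on $SU(nm)$ driven by $\sum_k a_k\otimes X^k$, where the $X^k$ are independent Brownian motions on traceless Hermitian $m\times m$ matrices. It is in general neither elliptic nor invariant under conjugation. We prove that, when $m\to\infty$, it reaches the Haar measure at time $\gamma^{-1}\log m$ within a window of order one, and we compute the limit profile in total variation, in $L^2$ and in entropy. The constant $\gamma$ is explicit: it is the rate at which the block-wise limit of the process approaches the Haar trace of the unitary dual group $U\langle n\rangle$. The proof rests on a subelliptic estimate which is uniform in $m$ and in the irreducible representation.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

A unitary matrix of size $nm$ can be read as an $n\times n$ matrix whose entries are $m\times m$ blocks. These blocks satisfy the relations which define Voiculescu's unitary dual group $U\langle n\rangle$ \cite{Voiculescu}, so that large random unitary matrices produce quantum random variables on $U\langle n\rangle$. Extending the case $n=1$, due to Biane \cite{Biane}, Ulrich \cite{Ulrich15} proved that the Brownian motion on $U(nm)$ tends block-wise to a free L\'evy process on $U\langle n\rangle$. He later obtained the same limit from $O(nm)$ and $Sp(nm)$ \cite{Ulrich22}. C\'ebron and Ulrich \cite{CU} showed that the Haar measure tends block-wise to the Haar trace of $U\langle n\rangle$, which is the equilibrium of this L\'evy process.

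These limit theorems deal with finitely many moments at a fixed time. We ask how much the limit knows about the classical process. In particular, does it determine the time at which the law of the whole matrix becomes close to the Haar measure? For the usual Brownian motion, that time can be computed with characters and the blocks play no role. But the block-wise viewpoint supplies many other Brownian motions, for instance those where the noise enters only some of the blocks. They are merely hypoelliptic, with a fixed proportion of the directions carrying no noise, and their generators are not diagonalized by characters.

Let us recall what is known about abrupt convergence, or cutoff, on compact Lie groups of large rank. After the estimates of Saloff-Coste \cite{SC}, M\'eliot \cite{Meliot} proved the total variation cutoff for the usual Brownian motions on the classical groups and symmetric spaces. Rosenthal \cite{Rosenthal} and Hough and Jiang \cite{HJ} studied walks generated by plane rotations, and Freslon, Teyssier and Wang \cite{FTW} computed limit profiles on free quantum groups. These results rely on characters or spherical functions. Two general criteria are also available: that of Chen and Saloff-Coste \cite{CSC} for $L^p$ distances with $p>1$, and that of Salez \cite{Salez} for total variation under non-negative Bakry--\'Emery curvature, a condition which degenerate hypoelliptic generators do not satisfy. Neither criterion locates the cutoff. We know of no earlier sharp mixing time for a diffusion on $SU(N)$ whose noise misses a positive proportion of the directions.

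We answer the question on $SU(nm)$, for fixed $n$, no drift, and a noise $\sum_ka_k\otimes X^k$ with fixed Hermitian coefficients $a_k$. If the $a_k$ do not generate the algebra $M_n(\CC)$, the process never mixes. If they do, Theorem~\ref{main} gives the cutoff time, the window and the profile. They depend only on two linear operators, of sizes $n$ and $n^2-1$, which govern first and second moments of the block-wise limit. The main tool is Theorem~\ref{sub}, a lower bound for the generator in every irreducible representation, with a constant independent of $m$.

The theorems are stated in Section~\ref{s1}. Section~\ref{s2} uses the block-wise limit to compute Laplace transforms of traces far beyond the scale of their fluctuations. Section~\ref{s3} proves the subelliptic estimate. In Section~\ref{s4}, this estimate allows us to bound the $L^2$ norm of the density by the Laplace transform of a single trace, from which we derive the profile.

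\section{Block-wise Brownian motions}\label{s1}

\subsection{Definition of the process}
The integer $n\geq1$ is fixed, $m$ tends to infinity and $N=nm$. We write $M_N=M_n\otimes M_m$ for the complex matrices and identify $b\in M_n$ with $b\otimes1$. The trace is $\Tr$, the normalized trace is $\tr$, and the $e_{ij}$ are matrix units. We fix Hermitian matrices $a_1,\ldots,a_d\in M_n$ and assume:
\begin{equation}\tag{H}\label{H}
\text{for some $r\geq1$, the products $a_{k_1}\cdots a_{k_j}$ with $1\leq j\leq r$ span $M_n$.}
\end{equation}
Let $(E_\nu)$ be an orthonormal basis, for $\Tr(YZ)$, of the traceless Hermitian $m\times m$ matrices. For $Y,Z\in M_m$ we have
\begin{equation}\label{magic}
\sum_\nu E_\nu YE_\nu=\Tr Y-\frac Ym,\qquad \sum_\nu\Tr(E_\nu Y)\Tr(E_\nu Z)=\Tr(YZ)-\frac{\Tr Y\Tr Z}m.
\end{equation}
Put $X^k_t=m^{-1/2}\sum_\nu B^{k,\nu}_tE_\nu$, with independent standard real Brownian motions $B^{k,\nu}$. Our process is the solution in $SU(N)$ of the Stratonovich equation
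$$dU_t=\ii\,U_t\circ\sum_{k=1}^da_k\otimes dX^k_t,\qquad U_0=1.$$
Its generator is $L=\frac12\sum_x\partial_x^2$, where $x$ runs over the matrices $\ii m^{-1/2}a_k\otimes E_\nu$ and $\partial_xf(U)=\frac d{ds}f(Ue^{sx})|_{s=0}$. We write $P_t=e^{tL}$. Integrals over $SU(N)$ refer to the Haar probability measure, and $f_t$ is the density of $U_t$.

Define a matrix $A\in M_n$ and an operator $\cL$ on the \emph{traceless} $n\times n$ matrices by
$$A=-\frac12\sum_ka_k^2,\qquad \cL b=Ab+bA+\sum_ka_kba_k=-\frac12\sum_k[a_k,[a_k,b]].$$
By \eqref{magic},
\begin{equation}\label{first}
\EE\,U_t=e^{(1-m^{-2})tA},\qquad \EE\,U_tbU_t^*=e^{(1-m^{-2})t\cL}b .
\end{equation}
Both $A$ and $\cL$ are self-adjoint, and \eqref{H} makes them negative definite. Let $\gamma>0$ be the smallest among all the eigenvalues of $-A$ and of $-\cL$, and set
$$r_1=\dim\ker(A+\gamma),\qquad r_2=\dim\ker(\cL+\gamma),\qquad \kappa=2nr_1+n^2r_2 .$$
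Here $A$ acts on $\CC^n$. For $n=1$, the operator $\cL$ acts on the zero space.

\subsection{The theorems}

\begin{thm}[Cutoff and profile]\label{main}
Fix $n$ and $a_1,\ldots,a_d$ satisfying \eqref{H}. Let $c\in\mathbb R$, $t=(\log m+c)/\gamma$ and $y=\kappa e^{-2c}$. Then, when $m\to\infty$,
$$d_{TV}(U_t,\mathrm{Haar})\to\erf\big(\sqrt{y/8}\big),\qquad \int f_t\log f_t\to\frac y2,$$
$$\|f_t-1\|_2^2=\|f_{2t}-1\|_\infty\to e^y-1 .$$
If instead $t=\tau\gamma^{-1}\log m$ with $0<\tau<1$ fixed, then $\int f_t\log f_t=m^{2-2\tau+o(1)}$.
\end{thm}

\begin{rmq}
If \eqref{H} fails, then either $n=1$ and there is no noise, or the $a_k$ have a common nontrivial invariant subspace. For $m\geq2$ the process then stays in a proper closed subgroup, and its total variation distance to the Haar measure is always $1$. For $n=d=1$ and $a_1=1$, we find $\gamma=1/2$ and recover M\'eliot's cutoff time $2\log N$.
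\end{rmq}

\begin{rmq}
Either of the two operators can determine the cutoff. Take $n\geq3$ blocks on a ring, with noise only between neighbours: the $a_k$ are $e_{j,j+1}+e_{j+1,j}$ and $\ii(e_{j,j+1}-e_{j+1,j})$ for $j\in\mathbb Z/n\mathbb Z$. Then $A=-2$. The operator $\cL$ equals $-4$ on off-diagonal matrices and is twice the discrete Laplacian on diagonal ones. The cutoff time is thus $\frac12\log m$ for $n\leq6$, and $\log m/(8\sin^2(\pi/n))$ for $n\geq6$.
\end{rmq}

The irreducible representations of $U(N)$ are indexed by integer weights $\lambda=(\lambda_1\geq\cdots\geq\lambda_N)$, and those of $SU(N)$ by such weights up to a common shift. We denote the space by $V_\lambda$, the dimension by $d_\lambda$, the character by $\chi_\lambda$ and the complex linear action of $\mathfrak{gl}_N$ by $\pi_\lambda$. The generator acts on $V_\lambda$ as the self-adjoint operator
$$L_\lambda=-\frac1{2m}\sum_{k,\nu}\pi_\lambda(a_k\otimes E_\nu)^2 .$$
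Let $\omega_m(\lambda)$ be the smallest eigenvalue of $-L_\lambda$. Put $\sigma_i=\lambda_i-\lambda_{N+1-i}$ for $i\leq N/2$, and $\sigma_i=0$ for $i>N/2$. This sequence is non-increasing. With $\delta=2^{-r}$, set
$$\varphi(s)=\min(s,N^{1-\delta}s^\delta),\qquad \cE(\lambda)=\sum_i\varphi(\sigma_i).$$

\begin{thm}[Uniform subelliptic estimate]\label{sub}
Under \eqref{H}, there are $c_0>0$ and $m_0$, depending only on $a_1,\ldots,a_d$ and $r$, such that $\omega_m(\lambda)\geq c_0\,\cE(\lambda)$ for all $m\geq m_0$ and all $\lambda$.
\end{thm}

\subsection{Notations}
The letter $C$ and the symbol $O$ denote constants which do not depend on $m$, $t$ or $\lambda$, and $m$ is always taken large enough. By Plancherel's formula, $U_t$ has a density in $L^2$ as soon as the following sum is finite:
\begin{equation}\label{planch}
\|f_t\|_2^2=\sum_\lambda d_\lambda\Tr e^{2tL_\lambda},\qquad\text{where}\quad \Tr e^{2tL_\lambda}=\EE\,\chi_\lambda(U_{2t})\geq0 .
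\end{equation}
A partition $\alpha$ has $|\alpha|$ boxes, $\ell(\alpha)$ rows and $f^\alpha$ standard tableaux. If $\ell(\alpha)+\ell(\beta)\leq N$, we write $[\alpha,\beta]$ for the weight $(\alpha_1,\alpha_2,\ldots,-\beta_2,-\beta_1)$. After the shift which makes $\lambda_{\lfloor N/2\rfloor+1}=0$, every weight is of the form $\lambda=[\alpha,\beta]$ with $\sigma_i=\alpha_i+\beta_i$. We call this its \emph{centered form}.

We use freely the branching, Pieri and Littlewood--Richardson rules, and the inclusion $V_{\lambda+\mu}\subset V_\lambda\otimes V_\mu$, see \cite{GW,Stanley}. This inclusion and the hook-content formula give
\begin{equation}\label{dim}
d_{[\alpha,\beta]}\leq d_\alpha d_\beta,\qquad d_\alpha\leq(N+\alpha_1)^{|\alpha|}\frac{f^\alpha}{|\alpha|!}.
\end{equation}

\section{The block-wise limit}\label{s2}

\subsection{Trace polynomials}
A \emph{word} of degree $h$ is a product $w=b_0U^{\epsilon_1}b_1\cdots U^{\epsilon_h}b_h$ with $b_i\in M_n$ and $\epsilon_i=\pm1$. The factors $U^{\pm1}$ are its letters. We regard $\tr w$ as one function on the disjoint union of the groups $SU(nm)$, $m\geq1$. Let $\cT$ be the algebra generated by these functions, and $\cT_h$ the span of the products of traces of total degree at most $h$. Each $\cT_h$ is a finite-dimensional space of bounded functions, stable under complex conjugation, and $\cT_0$ consists of the constants. The next lemma is the block version of a well-known computation \cite{Cebron,DHK}, which also underlies the differential systems of \cite{Ulrich15,Ulrich22}.

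\begin{lem}\label{split}
There are unique linear maps $L_\infty,L'$ on $\cT$ and a bilinear map $B$ on $\cT$ such that, on every $SU(nm)$,
$$L\Phi=L_\infty\Phi+m^{-2}L'\Phi,\qquad \frac{m^2}2\sum_x\partial_x\Phi\,\partial_x\Psi=B(\Phi,\Psi).$$
The maps $L_\infty$ and $L'$ preserve each $\cT_h$, $L_\infty$ is a derivation, and $B(\cT_h,\cT_{h'})\subset\cT_{h+h'}$.
\end{lem}

\begin{proof}
For a word $w$, the partial trace $\bar w=(\mathrm{id}\otimes\tr)(w)\in M_n$ has entries $n\tr(e_{ji}w)$. The other partial trace, $\widehat w=\frac1n\sum_{i,j\leq n}e_{ij}we_{ji}$, is a sum of words. By \eqref{magic},
\begin{align}
\sum_x\tr(xwxw')&=-\sum_k\Big(\tr(a_k\bar wa_k\bar w')-m^{-2}\tr(a_kwa_kw')\Big),\label{cut}\\
m^2\sum_x\tr(xw)\tr(xw')&=-\sum_k\Big(\tr\big(\widehat{a_kw}\,\widehat{a_kw'}\big)-\tr(a_kw)\tr(a_kw')\Big).\notag
\end{align}
The derivation $\partial_x$ replaces $U$ by $Ux$ and $U^{-1}$ by $-xU^{-1}$. This proves existence for single traces, and the rule $L(\Phi\Psi)=\Phi L\Psi+\Psi L\Phi+2m^{-2}B(\Phi,\Psi)$ extends it to products.

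An element of $\cT$ takes the same value at $U\in SU(nm)$ and at $U\otimes1_p\in SU(nmp)$. So if $\Phi'+m^{-2}\Phi''=0$ on every $SU(nm)$, letting $p\to\infty$ gives $\Phi'=0$, and then $\Phi''=0$. This proves uniqueness, and the product rule then shows that $L_\infty$ is a derivation.
\end{proof}

These three maps vanish on constants and preserve real functions. We write $L_m=L_\infty+m^{-2}L'$.

\subsection{The operator $L_\infty$}

\begin{lem}\label{decay}
Fix $h\geq1$ and $0<\gamma'<\gamma$. On $\cT_h/\cT_0$, we have $\|e^{tL_m}\|\leq Ce^{-\gamma't}$ for all $t\geq0$ and all large $m$.
\end{lem}

\begin{proof}
It suffices to show that the spectrum of $L_\infty$ on $\cT_h/\cT_0$ lies in $(-\infty,-\gamma]$. Indeed, for $\gamma'<\gamma''<\gamma$ there is then a norm in which $\|e^{tL_\infty}\|\leq e^{-\gamma''t}$, and the perturbation $m^{-2}L'$ changes the exponent by $O(m^{-2})$.

For $1\leq g\leq h$, let $\cT_{g,j}$ be spanned by $\cT_{g-1}$ and by the products of total degree $g$ of at least $j$ traces of positive degree. Thus $\cT_{g,1}=\cT_g$ and $\cT_{g,g+1}=\cT_{g-1}$.

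When two different letters of one trace are differentiated, \eqref{cut} shows that $L_\infty$ cuts this trace in two. Both pieces contain a letter, unless the two insertions lie on either side of $b$ in a cyclic subword $UbU^{-1}$. Hence $L_\infty$ preserves $\cT_{g,j}$. Modulo $\cT_{g,j+1}$, it leaves the letters unchanged and acts as a sum over the matrices $b$ lying between cyclically consecutive letters, by the following rule:
$$\begin{array}{|c||c|c|c|c|}\hline
\text{position of }b&UbU&U^{-1}bU^{-1}&UbU^{-1}&U^{-1}bU\\\hline
b\text{ is replaced by}&Ab&bA&\cL b&0\\\hline
\end{array}$$
In the third position we may take $b$ traceless, because $b=1$ lowers the degree.

The operator on $\cT_{g,j}/\cT_{g,j+1}$ is therefore a quotient of a direct sum of operators on tensor products of matrix spaces, each being a sum of self-adjoint operators acting on separate factors. Those of the first three kinds are at most $-\gamma$. Every letter is adjacent to a position of one of these three kinds, so all the eigenvalues are at most $-\gamma$.
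\end{proof}

\begin{rmq}
Lemma~\ref{split} gives $\EE\,\Phi(U_t)\to(e^{tL_\infty}\Phi)(1)$ at fixed $t$. On single traces, this limit is the block-wise limit of $U_t$, a tracial state on $U\langle n\rangle$. Lemma~\ref{decay} gives $|\EE\,\Phi(U_t)-\int\Phi|\leq Ce^{-\gamma't}$ uniformly in large $m$, and the Haar integrals converge to the Haar trace \cite{CU}. Together with \eqref{first}, this shows that $\gamma$ is exactly the exponential rate at which the block-wise limit approaches the Haar trace.
\end{rmq}

\subsection{Laplace transforms}
We now solve the Hamilton--Jacobi equation for $\log P_te^{qm^2\Psi}$ to a finite order in $q$. Related expansions at equilibrium are found in \cite{CGM}, and Hamilton--Jacobi equations for trace polynomials in \cite{Jekel}. We need an estimate which is uniform in time. By convention, $U_\infty$ is Haar distributed.

\begin{prop}\label{laplace}
Fix a real $\Psi\in\cT$, an integer $K\geq2$ and $0<\gamma'<\gamma$. Let $\mathsf k_j$ be the $j$-th cumulant of $m^2\Psi$ under the Haar measure. For large $m$, uniformly in $t\in[0,\infty]$ and $q\in[-1,1]$,
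$$\log\EE\,e^{qm^2\Psi(U_t)}=qm^2\,\EE\,\Psi(U_t)+\sum_{j=2}^K\frac{\mathsf k_j}{j!}q^j+O\big(m^2q^2e^{-\gamma't}+m^2|q|^{K+1}\big).$$
\end{prop}

\begin{proof}
Define $\Phi_1(t)=e^{tL_m}\Psi$ and, for $2\leq j\leq K$,
$$\partial_t\Phi_j=L_m\Phi_j+\sum_{i=1}^{j-1}B(\Phi_i,\Phi_{j-i}),\qquad\Phi_j(0)=0.$$
These are real functions in a fixed space $\cT_h$. By Lemma~\ref{decay}, Duhamel's formula and induction on $j$, the class of $\Phi_j(t)$ modulo constants is $O(e^{-\gamma't})$. Since $L_m$ and $B$ vanish on constants, $\partial_t\Phi_j=O(e^{-\gamma't})$ in the uniform norm. Hence there are numbers $c_j=c_j(m)$ such that
\begin{equation}\label{cj}
\Phi_j(t)=c_j+O(e^{-\gamma't}).
\end{equation}
Put $\Phi=\sum_{j\leq K}q^j\Phi_j$, and $H(t)=e^{m^2\Phi(t)}$ on $SU(N)$. Then
$$(\partial_t-L)H=m^2\big(\partial_t\Phi-L_m\Phi-B(\Phi,\Phi)\big)H=-m^2H\sum_{\substack{i,j\leq K\\ i+j>K}}q^{i+j}B(\Phi_i,\Phi_j).$$
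The absolute value of the right side is at most $Cm^2|q|^{K+1}e^{-2\gamma't}H$. As $P_{t-s}$ preserves positivity, we get $|\partial_s\log P_{t-s}H(s)|\leq Cm^2|q|^{K+1}e^{-2\gamma's}$. Integrating from $0$ to $t$ gives, at every point of $SU(N)$,
\begin{equation}\label{hj}
\big|\log P_te^{qm^2\Psi}-m^2\Phi(t)\big|\leq Cm^2|q|^{K+1}.
\end{equation}
Since $P_t$ preserves the Haar integral, \eqref{cj} and \eqref{hj} with $t\to\infty$ yield
$$\Big|\log\int e^{qm^2\Psi}-m^2\sum_{j\leq K}c_jq^j\Big|\leq Cm^2|q|^{K+1}.$$
Letting $q\to0$ at fixed $m$ identifies $m^2c_j$ with $\mathsf k_j/j!$, which settles the case $t=\infty$. For finite $t$, evaluate \eqref{hj} at the identity, note that $\Phi_1(t)(1)=\EE\,\Psi(U_t)$, and use \eqref{cj} for $j\geq2$.
\end{proof}

\section{The subelliptic estimate}\label{s3}

\subsection{Commutators of blocks}
We first adapt Kohn's commutator method \cite{Kohn}. A separate treatment of each vector field would lose powers of $m$. We avoid this by treating the $m^2$ fields of a block as one matrix of operators.

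\begin{lem}\label{kohn}
For all large $m$ and all $\lambda$, with $R=1+\sigma_1/N$,
$$\omega_m(\lambda)\geq\frac{R^{2\delta-2}}{CN}\sum_i\sigma_i(\sigma_i+N).$$
\end{lem}

\begin{proof}
We may assume that $\sigma_1>0$. Let $\bar\lambda$ be the mean of the $\lambda_i$, and $\pi=\pi_\lambda-\bar\lambda\Tr$. This is a representation of $\mathfrak{gl}_N$ with $\pi(1)=0$ and $\pi(Y)^*=\pi(Y^*)$. Its Casimir operator $\sum_{I,J\leq N}\pi(e_{JI})\pi(e_{IJ})$ is the scalar
\begin{equation}\label{cas}
\Lambda^2=\sum_i(\lambda_i-\bar\lambda)^2+\sum_{i\leq N/2}(N+1-2i)\sigma_i\geq\frac12\sum_i\sigma_i(\sigma_i+N).
\end{equation}
For the last step, pair $i$ with $N+1-i$ in the first sum and apply Chebyshev's sum inequality to the second.

The self-adjoint matrices $\sum e_{IJ}\otimes\pi(e_{JI})$ and $\sum e_{IJ}\otimes\pi(e_{IJ})$ have their eigenvalues among the numbers $\lambda_i-\bar\lambda+1-i$ and $\lambda_i-\bar\lambda+N-i$ respectively \cite{PP}. This follows from the values of the Casimir operator on the components of $\CC^N\otimes V_\lambda$ and $\overline{\CC^N}\otimes V_\lambda$. Both norms are thus at most $RN$.

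\emph{Step 1: matrices of operators.} To a pair $x=(a,a')$ of elements of $M_n$, associate the operators
$$x_{ij}=\pi\Big(a\otimes\big(e_{ij}-\tfrac{\delta_{ij}}m1\big)+a'\otimes\tfrac{\delta_{ij}}m1\Big),\qquad1\leq i,j\leq m.$$
With $x^*=(a^*,a'^*)$ we have $(x_{ij})^*=(x^*)_{ji}$. For $y=(b,b')$, the identity
$$\sum_j[a\otimes e_{ij},b\otimes e_{jl}]=m\,ab\otimes e_{il}-\delta_{il}\,ba\otimes1$$
gives $\sum_j[x_{ij},y_{jl}]=m\,(x\diamond y)_{il}$, where
\begin{equation}\label{prod}
x\diamond y=\Big(ab+\frac{[a,b']+[a',b]-2[a,b]}{m^2},\ \ [a,b]+\frac{[a',b']-[a,b]}{m^2}\Big).
\end{equation}
All the pairs below stay in a bounded set independent of $m$. The matrix $(\pi(a\otimes e_{ij}))_{i,j}$ and its transpose are linear combinations of blocks of the two matrices above, and $\pi(a\otimes1)/m$ is the average of their diagonal entries. Hence
\begin{equation}\label{op}
\|(x_{ij})_{i,j}\|+\|(x_{ji})_{i,j}\|\leq CRm\qquad\text{on }\CC^m\otimes V_\lambda.
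\end{equation}

Fix a unit vector $v\in V_\lambda$ and define a seminorm by $|x|^2=\Lambda^{-2}\sum_{i,j}\|x_{ij}v\|^2$. It satisfies
\begin{equation}\label{norm}
|(a,a')|^2=|(a,0)|^2+|(0,a')|^2,\qquad|(0,1)|=0,\qquad\sum_{i,j\leq n}|(e_{ij},e_{ij})|^2=1.
\end{equation}
In particular $|x|\leq C$. Moreover,
\begin{equation}\label{dir}
-\langle v,L_\lambda v\rangle=\frac{\Lambda^2}{2m}\sum_k|(a_k,0)|^2.
\end{equation}

\emph{Step 2: the commutator inequality.} Let $z=x\diamond y$. Then
$$m\Lambda^2|z|^2=\sum_{j,l}\Big\langle\sum_i(x^*)_{ji}z_{il}v,\;y_{jl}v\Big\rangle-\sum_{i,j}\Big\langle\sum_l(y^*)_{lj}z_{il}v,\;x_{ij}v\Big\rangle.$$
We move $z$ to the left in both terms:
$$\sum_i(x^*)_{ji}z_{il}=\sum_iz_{il}(x^*)_{ji}+m(x^*\diamond z)_{jl},\qquad\sum_l(y^*)_{lj}z_{il}=\sum_lz_{il}(y^*)_{lj}-m(z\diamond y^*)_{ij}.$$
Now apply \eqref{op} to $z$, for each fixed $j$, and use the Cauchy--Schwarz inequality. We obtain
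\begin{equation}\label{comm}
|x\diamond y|^2\leq CR\big(|x^*|\,|y|+|x|\,|y^*|\big)+C\big(|x|+|y|\big).
\end{equation}

\emph{Step 3: iteration.} Write $a\bullet b=ab-2m^{-2}[a,b]$. Let $W_1=\{a_1,\ldots,a_d\}$, and let $W_{j+1}$ consist of $W_j$ and of all $a_k\bullet w$ and $w\bullet a_k$ with $w\in W_j$. These sets are stable under adjoints. Put $\eta_j=\max_{w\in W_j}|(w,0)|$ and $\eta=\eta_1$, so that $\eta\leq\eta_j\leq C$. By \eqref{prod}, \eqref{norm} and \eqref{comm},
$$\eta_{j+1}^2\leq C(1+R\eta)\eta_j,\qquad\text{and}\qquad|(0,[a_k,w])|^2\leq C(1+R\eta)\eta_r\quad\text{for }w\in W_r.$$
The first inequality gives $\eta_r^{2^{r-1}}\leq C(1+R\eta)^{2^{r-1}-1}\eta$ by induction.

When $m\to\infty$, the elements of $W_r$ tend to the products in \eqref{H}. So for large $m$ they span $M_n$, with coefficients bounded independently of $m$. The commutators $[a_k,w]$ then span the traceless matrices in the same way, since their orthogonal complement is the commutant $\CC1$ of the $a_k$. Thus \eqref{norm} gives $1\leq C(1+R\eta)\eta_r$, and consequently
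$$1\leq C(1+R\eta)^{2^r-1}\eta.$$
Whether $R\eta\leq1$ or $R\eta>1$, this implies $\eta\geq R^{\delta-1}/C$. The lemma follows from \eqref{dir} and \eqref{cas}.
\end{proof}

\subsection{Removing the longest rows}
Lemma~\ref{kohn} proves Theorem~\ref{sub} when $\sigma_1\leq N$, but a single very large $\sigma_i$ ruins it. We can discard a few such rows by giving up a small part of the noise.

\begin{lem}\label{remove}
Put $s_i=\sigma_i/N$ and $M=2n^2$. For all large $m$, all $\lambda$ and all integers $0\leq\rho\leq m/(4n)$,
$$\omega_m(\lambda)\geq\frac NC\,(1+s_{\rho+1})^{2\delta-2}\sum_{i>M\rho}s_i(1+s_i).$$
\end{lem}

\begin{proof}
Let $m'=m-2n\rho\geq m/2$ and $N'=nm'$. Let $Z\subset\CC^N$ be spanned by the basis vectors of indices $\rho+1,\ldots,N-\rho$. The highest weight vector of $V_\lambda$ generates an irreducible $U(Z)$-module $V^\circ$ of highest weight $(\lambda_{\rho+1},\ldots,\lambda_{N-\rho})$. Let $\omega'$ be the minimum of $\omega_{m'}(\lambda')$ over the weights $\lambda'$ occurring in the restriction of $V^\circ$ to the standard subgroup $U(N')$. We claim that
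\begin{equation}\label{restr}
m\,\omega_m(\lambda)\geq m'\omega'.
\end{equation}

For $g\in U(N)$, let $Q_g$ be the orthogonal projection onto $gV^\circ$. It commutes with $U(gZ)$. The orthogonal complement of $gZ$ in $\CC^n\otimes\CC^m$ has a basis of $2\rho$ vectors, each with $n$ components in $\CC^m$. Choose a subspace $Y\subset\CC^m$ of dimension $m'$ orthogonal to all these components. Then $\CC^n\otimes Y\subset gZ$.

The first sum below does not depend on the choice of the basis $(E_\nu)$. So we may assume that this basis contains a basis $(E_\nu)_{\nu\in J}$ of the traceless Hermitian matrices supported on $Y$. For $\nu\in J$, the operator $\pi_\lambda(a_k\otimes E_\nu)$ commutes with $Q_g$. Hence, for every $v\in V_\lambda$,
$$\sum_{k,\nu}\|Q_g\pi_\lambda(a_k\otimes E_\nu)v\|^2\geq\sum_k\sum_{\nu\in J}\|\pi_\lambda(a_k\otimes E_\nu)Q_gv\|^2\geq2m'\omega'\|Q_gv\|^2.$$
The two extreme terms do not involve $Y$, and we integrate them over $g$. By Schur's lemma, $\int Q_g\,dg$ is a positive scalar. This proves \eqref{restr}.

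By the branching rule, each $\lambda'$ satisfies $\lambda_{\rho+i}\geq\lambda'_i\geq\lambda_{i+M\rho-\rho}$. Therefore $\sigma_1(\lambda')\leq\sigma_{\rho+1}$ and $\sigma_i(\lambda')\geq\sigma_{i+M\rho}$. It remains to apply Lemma~\ref{kohn} to $m'$ and $\lambda'$, using $N/2\leq N'\leq N$.
\end{proof}

\subsection{Proof of Theorem~\ref{sub}}
We have $\cE(\lambda)=N\sum_{s_i\geq1}s_i^\delta+N\sum_{s_i<1}s_i$. Let $T$ be the maximum of $i\,s_i^{2\delta}$ over the indices with $s_i\geq1$, and $T=0$ if there is none. We first show that
\begin{equation}\label{weak}
NT\leq C\omega_m(\lambda).
\end{equation}
Suppose that the maximum is attained at $i_0\leq N/2$, and take $\rho=\lfloor i_0/(2M)\rfloor\leq m/(8n)$. Since $i_0/(2M)<\rho+1\leq i_0$, maximality gives $s_{\rho+1}^{2\delta}\leq2Ms_{i_0}^{2\delta}$, and so $1+s_{\rho+1}\leq Cs_{i_0}$. At least $i_0/2$ indices satisfy $M\rho<i\leq i_0$, and each contributes at least $s_{i_0}^2$ to the sum in Lemma~\ref{remove}. This proves \eqref{weak}.

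For $u\geq1$, at most $Tu^{-2}$ indices satisfy $s_i^\delta\geq u$. Integrating in $u$ gives $\sum_{s_i\geq1}s_i^\delta\leq2T$.

Next let $\rho\leq T$ be the number of indices with $s_i\geq1$. If $\rho\leq m/(4n)$, Lemma~\ref{remove} gives
$$N\sum_{s_i<1}s_i\leq NM\rho+N\sum_{i>M\rho}s_i\leq NMT+C\omega_m(\lambda).$$
If $\rho>m/(4n)$, we simply have $\sum_{s_i<1}s_i\leq N/2\leq M\rho\leq MT$. In both cases, \eqref{weak} yields $\cE(\lambda)\leq C\omega_m(\lambda)$.\qed

\section{Convergence towards the Haar measure}\label{s4}

\subsection{Comparison with a single trace}
The constant $c_0$ of Theorem~\ref{sub} is far from sharp. We therefore use that theorem only during a short time, and compare the resulting damping with the character coefficients of $e^{2\theta\re\Tr U}$. The link between this weight and monotone subsequences of permutations is classical, see \cite{Rains}.

\begin{lem}\label{wilson}
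Let $\theta=qN$ with $0<q\leq1/(4e)$, and $F(U)=\exp(2\theta\re\Tr U-\theta^2)$. The character expansion of $F$ has non-negative coefficients. If $\alpha$ and $\beta$ each have at most $N/4$ rows and at most $N$ columns, the coefficient of $\chi_{[\alpha,\beta]}$ is at least $\frac12(q/2)^{|\alpha|+|\beta|}d_{[\alpha,\beta]}$.
\end{lem}

\begin{proof}
Non-negativity follows by expanding the exponential. We may work on $U(N)$, since restriction to $SU(N)$ only adds coefficients together. Write $S_{\mu/\alpha}=\theta^{|\mu/\alpha|}f^{\mu/\alpha}/|\mu/\alpha|!$ and $S_\mu=S_{\mu/\emptyset}$. These are specializations of Schur functions, so that
$$S_{\mu/\alpha}=\sum_\zeta c^\mu_{\alpha\zeta}S_\zeta,\qquad S_\alpha S_\zeta=\sum_\mu c^\mu_{\alpha\zeta}S_\mu .$$
We have $e^{\theta\Tr U}=\sum_{\ell(\mu)\leq N}S_\mu\chi_\mu$, and multiplication by $\Tr U^{-1}$ lowers one coordinate of a weight in all admissible ways. If $\mu\supset\alpha$ and $\ell(\mu)\leq3N/4$, we can pass from $\mu$ to $[\alpha,\beta]$ by shuffling, in any order, the removal of the boxes of $\mu/\alpha$ and the creation of those of $\beta$. So the coefficient of $\chi_{[\alpha,\beta]}$ in $e^{\theta^2}F$ is at least
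$$S_\beta\sum_{\ell(\mu)\leq3N/4}S_\mu S_{\mu/\alpha}\;\geq\;S_\alpha S_\beta\sum_{\ell(\zeta)\leq N/2}S_\zeta^2 .$$
Here we used that $c^\mu_{\alpha\zeta}\neq0$ implies $\ell(\mu)\leq\ell(\alpha)+\ell(\zeta)$.

By the Robinson--Schensted correspondence, $e^{-\theta^2}\sum_{\ell(\zeta)>N/2}S_\zeta^2$ is the probability that a uniform permutation, whose size is Poisson with mean $\theta^2$, has a decreasing subsequence of length $j=\lfloor N/2\rfloor+1$. The expected number of such subsequences is $\theta^{2j}/j!^2\leq(2eq)^{2j}\leq1/2$. Finally, \eqref{dim} gives $S_\alpha S_\beta\geq(q/2)^{|\alpha|+|\beta|}d_{[\alpha,\beta]}$.
\end{proof}

\begin{prop}\label{compare}
There is $q_0>0$ such that, for large $m$, all $0<q\leq q_0$ and all $t\geq0$,
$$\|f_{t+s}\|_2^2\leq4\,\EE\exp\big(2qN\re\Tr U_{2t}-q^2N^2\big),\qquad\text{where } s=\frac2{c_0}\log\frac2q.$$
\end{prop}

\begin{proof}
The columns and rows excluded from Lemma~\ref{wilson} are supplied by a bounded factor. Put $u=q/2$ and
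$$G=2\re\Big(\sum_{N/4<j\leq N}u^j\dim(\wedge^j)\,\chi_{\wedge^j}+\sum_{j>N}u^{\varphi(j)}\dim(\Sym^{j-N})\,\chi_{\Sym^{j-N}}\Big),$$
where the exterior and symmetric powers are those of $\CC^N$. The first sum is bounded by $4^Nu^{N/4}$. In the second, $\dim\Sym^{j-N}\leq(ej/N)^N$. So with $z=j/N$, its $j$-th term is bounded by $(u^{z^\delta}e^2z^2)^N$, which is at most $(2z)^{-N}$ if $q_0$ is small. Hence $|G|\leq1/2$ for $q_0$ small and $m$ large.

The function $F/(1-G)=F\sum_{p\geq0}G^p$ is then at most $2F$. It has an absolutely convergent expansion $\sum_\lambda\xi_\lambda\chi_\lambda$ with $\xi_\lambda\geq0$. We claim that
\begin{equation}\label{xi}
\xi_\lambda\geq\tfrac12u^{4\cE(\lambda)}d_\lambda .
\end{equation}
Write $\lambda=[\alpha,\beta]$ in centered form, and sort the columns of $\alpha$ into three partitions. Among the first $N$ columns, those of height at most $N/4$ form $\alpha^\circ$ and the others form $\alpha'$. The remaining columns form $\alpha''$, so that $\alpha''_i=(\alpha_i-N)_+$. Then $\alpha=\alpha^\circ+\alpha'+\alpha''$. Do the same for $\beta$. It follows that $V_\lambda$ is contained in the tensor product of:
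\begin{itemize}
\item the representation $V_{[\alpha^\circ,\beta^\circ]}$;
\item one $\wedge^j$ for each column of $\alpha'$, where $j$ is its height;
\item one $\Sym^{\alpha_i-N}$ for each $\alpha_i>N$;
\item the duals of the exterior and symmetric powers attached in the same way to $\beta$.
\end{itemize}
The product of their characters occurs in $FG^p$ for a suitable $p$, and the product of their dimensions is at least $d_\lambda$. By Lemma~\ref{wilson}, the coefficient of this product is at least $\frac12d_\lambda$ times a power of $u$. The part of the exponent which comes from $\alpha$ is
$$\sum_i\min(\alpha_i,N)+\sum_{\alpha_i>N}\varphi(\alpha_i)\leq2\cE(\lambda),$$
and likewise for $\beta$. This proves \eqref{xi}.

Now $e^{-2c_0s}=u^4$. By \eqref{planch}, Theorem~\ref{sub} and the non-negativity of every $\EE\,\chi_\lambda(U_{2t})$,
$$\|f_{t+s}\|_2^2\leq\sum_\lambda u^{4\cE(\lambda)}d_\lambda\,\EE\,\chi_\lambda(U_{2t})\leq2\sum_\lambda\xi_\lambda\,\EE\,\chi_\lambda(U_{2t})\leq4\,\EE\,F(U_{2t}),$$
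as required.
\end{proof}

\begin{prop}\label{rough}
Fix $\tau>0$ and $\varepsilon>0$. If $t=(\tau+o(1))\gamma^{-1}\log m$, then $\log\|f_t\|_2^2\leq m^{2-2\tau+\varepsilon}+2$ for large $m$.
\end{prop}

\begin{proof}
Take $q=m^{-\eta}$ with a small fixed $\eta>0$, and an integer $K\geq\max(2,2/\eta)$. We apply Proposition~\ref{laplace} to $\Psi=2n^2\re\tr U$, for which $m^2\Psi=2N\re\Tr U$.

For $i+j<N$, the integral of $(\Tr U)^i(\Tr U^{-1})^j$ over $SU(N)$ is $\delta_{ij}\,j!$. It vanishes for $i\neq j$ by invariance under the center, and its value for $i=j$ is that on $U(N)$, given by Schur--Weyl duality (see \cite{Rains}). These are the moments of a standard complex Gaussian variable. Hence $\mathsf k_2=2N^2$ and $\mathsf k_3=\cdots=\mathsf k_K=0$ once $N>K$.

The time $s$ of Proposition~\ref{compare} equals $(2\eta/c_0+o(1))\log m$, and it is less than $t$ if $\eta$ is small. Propositions~\ref{compare} and~\ref{laplace}, together with \eqref{first}, give
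$$\log\|f_t\|_2^2\leq\log4+Cm^2e^{-2\gamma'(t-s)}+Cm^{2-\eta(K+1)}.$$
The last term tends to $0$. It remains to choose $\eta$ small enough and $\gamma'$ close enough to $\gamma$.
\end{proof}

\subsection{The small representations}
From now on, $t=(\log m+c)/\gamma$ and $y=\kappa e^{-2c}$.

\begin{prop}\label{second}
We have $\limsup_{m\to\infty}\|f_t\|_2^2\leq e^y$.
\end{prop}

\begin{proof}
We use Theorem~\ref{sub} during one unit of time, and Proposition~\ref{rough} with $\tau=1$ and $\varepsilon=1/8$. The weights with $\cE(\lambda)>m^{1/4}$ contribute to \eqref{planch} at most
$$e^{-2c_0m^{1/4}}\|f_{t-1}\|_2^2\leq\exp\big(-2c_0m^{1/4}+m^{1/8}+2\big)\to0 .$$
The other weights have a centered form $[\alpha,\beta]$ with $|\alpha|+|\beta|\leq m^{1/4}$.

Fix $p,p'$ with $h=p+p'\leq m^{1/4}$, and let $\mathcal V=(\CC^N)^{\otimes p}\otimes(\overline{\CC^N})^{\otimes p'}$. The index $i$ refers to the first $p$ factors and $j$ to the last $p'$. Let $\mathcal V'$ be spanned by the tensors in which some pair $(i,j)$ carries the invariant vector of $\CC^N\otimes\overline{\CC^N}$. Since $h\leq N$, the quotient $\mathcal V/\mathcal V'$ is the sum of the $V_{[\alpha,\beta]}$ with $|\alpha|=p$ and $|\beta|=p'$, each taken $f^\alpha f^\beta$ times \cite{Koike}. By \eqref{dim},
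\begin{equation}\label{mixed}
\sum_{|\alpha|=p,\,|\beta|=p'}d_{[\alpha,\beta]}\Tr e^{2tL_{[\alpha,\beta]}}\leq e^{h^2/N}\frac{N^h}{p!\,p'!}\Tr_{\mathcal V/\mathcal V'}e^{2tL}.
\end{equation}

Write $\mathcal V=\mathcal V_n\otimes\mathcal V_m$ by separating the factors $\CC^n$ and $\CC^m$. Let $\Omega$ be the invariant unit vector of $\CC^m\otimes\overline{\CC^m}$, and $\Pi^{ij}$ the projection onto $\Omega$ in the pair $(i,j)$ of $\mathcal V_m$. A \emph{flip} is the exchange of two factors of $\mathcal V_m$ of the same type. By \eqref{magic}, the generator acts on $\mathcal V$ as
$$L=\sum_iA^{(i)}+\sum_j\bar A^{(j)}+\sum_{i,j}\sum_ka_k^{(i)}\bar a_k^{(j)}\otimes\Pi^{ij}+\frac1m\mathcal R .$$
Here $\mathcal R$ is a sum of $O(h^2)$ terms, each the tensor product of an operator of norm $O(1)$ on $\mathcal V_n$ with a flip or the identity.

For a partial matching $\mathfrak m$ between the indices $i$ and the indices $j$, let $W_{\mathfrak m}\subset\mathcal V_m$ consist of the tensors which carry $\Omega$ on each matched pair and are killed by $\Pi^{ij}$ whenever $i$ and $j$ are both unmatched. These spaces span $\mathcal V_m$. This follows by induction on $h$, because the orthogonal complement of the common kernel of the $\Pi^{ij}$ is the sum of their ranges. Each flip permutes the $W_{\mathfrak m}$ isometrically. On $W_{\mathfrak m}$, the projection $\Pi^{ij}$ is:
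\begin{itemize}
\item the identity if $(i,j)\in\mathfrak m$, and zero if $i$ and $j$ are both unmatched;
\item $1/m$ times the flip of $j$ and $j'$ if $i$ is matched with some $j'\neq j$;
\item $1/m$ times the flip of $i$ and $i'$ if $i$ is unmatched and $j$ is matched with $i'$.
\end{itemize}

Let $\cH$ be the abstract orthogonal sum of the spaces $\mathcal V_n\otimes W_{\mathfrak m}$. It maps onto $\mathcal V$ by summation. The rules above lift $L$ to an operator $D+D'$ on $\cH$. The operator $D$ is self-adjoint and preserves each summand. It is the sum of $A$ or $\bar A$ at each unmatched index, and of $b\mapsto Ab+bA+\sum_ka_kba_k$ on $\CC^n\otimes\overline{\CC^n}=M_n$ at each matched pair. The operator $D'$ is a sum of $O(h^3)$ terms of norm $O(1/m)$: those coming from $\mathcal R$, and one for each triple $(i,j,j')$ or $(i,i',j)$.

Let $\cH^\circ\subset\cH$ be the subspace where every matched pair carries a traceless element of $M_n$. It is stable under $D$, and its orthogonal complement is mapped into $\mathcal V'$. So $\cH^\circ$ maps onto $\mathcal V/\mathcal V'$, and this map intertwines the compression of $D+D'$ to $\cH^\circ$ with $L$. The eigenvalues of $L$ on $\mathcal V/\mathcal V'$, which are real, are therefore among those of the compression, multiplicities included. Take an orthonormal basis $(v_l)$ of $\cH^\circ$ in which the compression is triangular. By Jensen's inequality,
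$$\Tr_{\mathcal V/\mathcal V'}e^{2tL}\leq\sum_le^{2t\re\langle v_l,(D+D')v_l\rangle}\leq e^{Cth^3/m}\Tr_{\cH^\circ}e^{2tD}.$$
If $\mathfrak m$ has $l$ pairs, then $\dim W_{\mathfrak m}\leq m^{h-2l}$. Counting the matchings gives
$$\Tr_{\cH^\circ}e^{2tD}\leq\sum_l\frac{p!\,p'!}{(p-l)!\,(p'-l)!\,l!}\big(m\Tr e^{2tA}\big)^{h-2l}\big(\Tr e^{2t\cL}\big)^l .$$
We insert this in \eqref{mixed} and sum over $p$ and $p'$. Since $h^2/N$ and $th^3/m$ tend to $0$ uniformly,
$$\|f_t\|_2^2\leq o(1)+(1+o(1))\exp\big(2Nm\Tr e^{2tA}+N^2\Tr e^{2t\cL}\big).$$
As $m^2e^{-2\gamma t}=e^{-2c}$, the exponent tends to $(2nr_1+n^2r_2)e^{-2c}=y$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
We show that one statistic accounts for the whole second moment, as in the small subgraph conditioning method of Robinson and Wormald \cite{RW}. Let $\Pi\in M_n$ be the orthogonal projection onto $\ker(A+\gamma)$. Let $b_1,\ldots,b_{r_2}$ be a Hermitian basis of $\ker(\cL+\gamma)$, orthonormal for $\tr$. Set
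$$\Psi(U)=2n^2\re\tr(\Pi U)+n^2\sum_{l=1}^{r_2}\tr(Ub_lU^*b_l).$$
Then $\Psi(1)=\kappa$. By \eqref{first} and Schur's orthogonality relations, for all $s\geq0$ and $N\geq3$,
\begin{equation}\label{psi}
\EE\,\Psi(U_s)=\kappa e^{-(1-m^{-2})\gamma s},\qquad\int\Psi=0,\qquad\int\Psi^2=\frac{2nr_1}{m^2}+\frac{n^4r_2}{N^2-1}=\frac{\kappa+o(1)}{m^2}.
\end{equation}
For a fixed real $u$, Proposition~\ref{laplace} with $K=2$ and $q=u/m$ gives
\begin{equation}\label{gauss}
\int e^{um\Psi}\to e^{\kappa u^2/2},\qquad\int f_t\,e^{um\Psi}\to e^{\kappa ue^{-c}+\kappa u^2/2}.
\end{equation}
Put $g=\exp(e^{-c}m\Psi-y/2)$. By \eqref{gauss}, both $\int g^2$ and $\int f_tg$ tend to $e^y$. With Proposition~\ref{second}, this gives
$$\|f_t-g\|_2^2=\int f_t^2-2\int f_tg+\int g^2\to0 .$$
In particular, $\|f_t-1\|_2^2\to e^y-1$. The function $f_{2t}-1$ is the convolution square of $f_t-1$, which is real and invariant under inversion. So its supremum norm is its value at the identity, namely $\|f_t-1\|_2^2$.

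By the first limit in \eqref{gauss}, the law of $g$ under the Haar measure tends to that of $e^{\sqrt yZ-y/2}$, where $Z$ is a standard Gaussian variable. The same is then true of $f_t$. Since $f_t$ is bounded in $L^2$, the functions $|f_t-1|$ and $f_t\log f_t$ are uniformly integrable. The total variation distance and the entropy therefore tend to those of $\mathcal N(\sqrt y,1)$ with respect to $\mathcal N(0,1)$, which are $\erf(\sqrt{y/8})$ and $y/2$.

Finally, let $t=\tau\gamma^{-1}\log m$ with $0<\tau<1$. Jensen's inequality gives $\int f_t\log f_t\leq\log\|f_t\|_2^2$, so the upper bound follows from Proposition~\ref{rough}. For the lower bound, take $q=m^{-\tau}$. The variational formula for the entropy, \eqref{psi} and Proposition~\ref{laplace} with $K=2$ give
$$\int f_t\log f_t\geq qm^2\,\EE\,\Psi(U_t)-\log\int e^{qm^2\Psi}=\Big(\frac\kappa2+o(1)\Big)m^{2-2\tau}.$$
This completes the proof.\qed

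\section*{Conclusion}
For the Brownian motions considered here, the block-wise limit on $U\langle n\rangle$ determines how the classical process reaches equilibrium, including the profile. In the cutoff window, the density on $SU(nm)$ is close in $L^2$ to the exponential of one trace polynomial of degree at most two. The noise may miss most directions, provided that its coefficients generate $M_n$ as an associative algebra.

Three cases are not treated. The first is that of $SO(nm)$ and $Sp(nm)$, where \cite{Ulrich22} suggests a similar answer; the branching rules and Lemma~\ref{wilson} would have to be replaced. The second is that of a noise which generates $M_n$ only with the help of a drift, where a bound on the symmetric part of the generator is no longer enough. The third is that of a number of blocks growing with $m$, as for band matrices, which would require following the dependence of our constants on $n$.

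\end{document}
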